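\documentclass[journal,twocolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{define}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{The Logarithmic Price of Model Aggregation in Decentralized
Federated Learning Over Imperfect Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many local aggregations decentralized federated
learning (D-FL) needs when models are segmented into packets, packets are
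broadcast over erasure links, and any coding is allowed. Let $\tau$ be the
number of slots needed to deliver one model between any two of the $N$
devices. We prove that, for large models, the worst-case cost of exact
aggregation is $\Theta(\tau\log N)$. A converse based on nested partitions
shows that some networks need $\Omega(\tau\log N)$ slots under every code,
even with known channel statistics and free, instantaneous feedback.
Conversely, $O(\tau\log N)$ slots suffice on every directed network and for
every segmentation, with no channel knowledge and no feedback channel. This
code tolerates time-varying and correlated losses, but needs exponentially
long packets. For reciprocal links, a second code attains the same bound
with packets of polynomial length. Since $\Theta(\tau)$ slots are optimal
when the erasures are known in advance, the factor $\log N$ is the price of
being unable to foresee them.
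\end{abstract}

\section{Introduction}
Decentralized federated learning (D-FL) replaces the server of centralized
federated learning (C-FL) by exchanges between neighboring devices. In a
wireless network, a model is cut into packets, and each neighbor receives a
different random subset of them. Li \emph{et al.}~\cite{li} studied this
setting for a gossip protocol with $J$ local aggregations per training
round. They found that a larger $J$ improves agreement but accumulates
communication errors, and they chose $J$ by minimizing a convergence bound.
Their experiments also show gains from finer segmentation and from
\textit{a-priori} knowledge of the channels.

These findings concern one aggregation rule. The question behind them
concerns the network: how many local aggregations does the best protocol
need to give every device the global model? A natural benchmark is the time
$\tau$ needed to deliver a single model. It reflects the hop distances, the
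link qualities, the diversity of routes, and the number of packets per
model.

It is not clear that the benchmark can be approached. Delivery at this
speed relies on coding across segments at the relays. The segments of each
device then arrive multiplied by a random matrix, which differs between
devices and is known only afterwards. Adding such packets does not add the
models, while keeping the models separate can cost a factor of order $N$.

This paper determines the order of the worst-case gap between aggregation
and delivery. Its contributions are the following.
\begin{itemize}
\item We prove a converse in which the costs of bottlenecks at different
scales add up (Theorem~\ref{th:nested}). It gives networks on which every
protocol needs $\Omega(\tau\log N)$ local aggregations
(Theorem~\ref{th:cube}).
\item We construct a protocol that needs $O(\tau\log N)$ local aggregations
on every network (Theorem~\ref{th:general}). One decoding map undoes a
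constant fraction of all the random matrices at once.
\item For reciprocal links, we attain the same bound with packets of
polynomial length (Theorem~\ref{th:recip}). The proof pairs colliding
routes and reverses half of them in time.
\item For finely segmented models, we express $\tau$ through the channel
matrix up to a constant factor, and derive a scaling law for planar
networks.
\end{itemize}

Section~\ref{s:rel} reviews earlier work and Section~\ref{s:model} gives
the model. Section~\ref{s:low} proves the lower bounds and
Section~\ref{s:up} constructs the protocols. Section~\ref{s:ex} contains
examples and Section~\ref{s:con} concludes.

\textit{Notation:} $\F$ is a finite field and $\otimes$ is the tensor
product. $H(\cdot)$ and $I(\cdot\,;\cdot)$ are entropy and mutual
information in bits. $\mathbf I$ is an identity map. $C$ denotes a
sufficiently large absolute constant.

\section{Related Work}\label{s:rel}
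Several studies adapt D-FL to packet loss. Missing segments are set to zero
and possibly compensated in expectation in~\cite{li}, replaced by local
ones in~\cite{ye}, and handled by routing and renormalization
in~\cite{ra}. These rules do not produce the exact global model. Running
sums~\cite{hvd} and the recent protocol of~\cite{pulm} converge to the
exact average, but their guarantees depend on products of mixing weights
that can be exponentially small in $N$. Sampling estimates a sum to
relative error $\varepsilon$ in about $\varepsilon^{-2}$ spreading
times~\cite{ms}.

Other studies treat aggregation as function computation. On a known wired
network, a sum reaches one receiver at the min-cut rate~\cite{app,rd}.
Zhou and Sun~\cite{zs} bound the rate of all-reduce over noiseless parallel
links. Tyurin~\cite{ty} studies optimal training times under bandwidth
limits and leaves tight bounds for large latencies open. Linear
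deterministic and Gaussian networks are treated in~\cite{zhan}. For
wireless erasure networks, the cut-set bound is attainable for
multicast~\cite{dana,lun}. To our knowledge, neither a logarithmic gap for
sums over these networks nor a protocol within that gap has been published.

Our proofs borrow several ideas. The converse adapts the degraded-receiver
argument for broadcast erasure channels with feedback~\cite{wang,ggt}. Both
protocols use random linear network coding (RLNC)~\cite{ho}. The first uses
outdated channel information in the spirit of~\cite{mat}, and one tensor
factor per device as in storage codes~\cite{twb}. The second shrinks a set
of devices by a random two-coloring, as Emdin \emph{et al.}~\cite{egp} do
for broadcast over reliable undirected links. It handles random links by
the one-variable-at-a-time couplings of van den Berg and Kesten~\cite{bk}
and McDiarmid~\cite{mcd}.

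\section{System Model and Assumptions}\label{s:model}
\subsection{D-FL Model}
There are $N\ge2$ devices, numbered $1,\dots,N$. After local training,
device $n$ holds a model $\boldsymbol\omega_n\in\mathbb R^M$ with weight
$p_n$. It rounds $p_n\boldsymbol\omega_n$ to fixed-point precision and
regards the result as $\mathbf x_n\in\F^M$. Here $\F$ is a prime field
large enough that the sum does not overflow. \emph{Exact aggregation} means
that every device outputs
\begin{equation}
\boldsymbol\sigma=\mathbf x_1+\dots+\mathbf x_N .
\end{equation}

\subsection{Communication Model}
We use the channel model of~\cite{li}. A model has $P\ge1$ segments of $L$
symbols, so $M=PL$. One local aggregation is called a \emph{slot}. In each
slot, every device broadcasts $P$ packets of $L$ symbols. A packet of
device $u$ is received by device $v$ with probability $q_{u,v}$,
independently over packets and receivers. The channel matrix is
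$\mathbf T=(q_{u,v})$, and the links with $q_{u,v}>0$ form a strongly
connected graph. The network is \emph{reciprocal} if $q_{u,v}=q_{v,u}$ for
all $u,v$, as it is under the path-loss model used in~\cite{li}. The two
directions of a link still fail independently. The record of all receptions
is the \emph{pattern}.

A receiver knows the sender and position of each packet it receives. A
packet may be any function of the sender's input, of what it received in
earlier slots, and of common randomness. Control information must travel in
these same packets. Local computation is not restricted.

The \emph{optimal number of local aggregations}, $J^*$, is the least number
of slots in which some protocol achieves exact aggregation with probability
at least $3/4$ for every input. That protocol may depend on $\mathbf T$.

Our protocols, when given a budget of $J$ slots, need the following
assumption. The lower bounds do not.
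\begin{assumption}\label{as}
$|\F|\ge 2N^2PJ$ and $L\ge N(P+NJ)$.
\end{assumption}

\section{Aggregation Limits of D-FL Under Imperfect Channels}\label{s:low}
We first define the benchmark.
\begin{define}
A \emph{hop} $(u,v,j,i)$ is the reception by $v$ of the $i$-th packet of
$u$ in slot $j$. A \emph{route} is a sequence of hops in strictly
increasing slots, each starting where the previous one ends. Routes are
\emph{disjoint} if no packet is used twice. A window of consecutive slots
is \emph{good} if, for each ordered pair of distinct devices, it contains
$P$ disjoint routes from the first to the second. The \emph{delivery time}
$\tau=\tau(\mathbf T,P)$ is the least $t$ for which a window of $t$ slots
is good with probability at least $1/2$.
\end{define}
Routes for different pairs may share packets. Thus $\tau$ charges nothing
for competition among the $N$ models.

\begin{proposition}\label{pr:cut}
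$J^*\ge\tau$, even if the devices know the whole pattern in advance.
\end{proposition}
\begin{proof}
Suppose that the window of $J$ slots is not good. By Menger's theorem in
the time-expanded network, there are devices $s,v$ and a set $\mathcal Q$
of at most $P-1$ packets that meets every route from $s$ to $v$. Fix the
pattern, the randomness, and all inputs except $\mathbf x_s$. By induction
on the slot, the state of a device not yet reached from $s$ by a route
avoiding $\mathcal Q$ is determined by the contents of $\mathcal Q$. The
output of $v$ therefore takes at most $|\F|^{M-L}$ values. For uniform
$\mathbf x_s$ it is correct with probability at most $1/2$. If $J<\tau$,
the window is good with probability less than $1/2$, so the success
probability is less than $3/4$.
\end{proof}

For fine segmentation, $\tau$ has a deterministic description. Let
$\Gamma=\Gamma(\mathbf T)$ be the least integer $g$ such that every ordered
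pair of devices is joined by a random simple path that has at most $g$
links and uses each link $(u,v)$ with probability at most $g\,q_{u,v}$. Let
$q_{\min}$ be the smallest positive entry of $\mathbf T$.

\begin{lemma}\label{le:gamma}
For every $P$, $\tau\ge\Gamma/2$. If $Pq_{\min}\ge20\ln(24N^2\Gamma)$, then
$\tau\le6\Gamma$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:gamma}.
\end{proof}

Proposition~\ref{pr:cut} looks at one cut at a time. The next bound adds
the costs of many scales.

\begin{theo}\label{th:nested}
Let $\cP_0,\dots,\cP_d$ be partitions of the devices, each refining the
next, with $n_i=|\cP_i|\ge2n_{i+1}$ for $i<d$. Suppose that every packet is
received outside its sender's block of $\cP_i$ with probability at most
$\rho_i$. If $|\F|^M\ge2^8$, then
\begin{equation}\label{eq:nested}
J^*\ge\sum_{i=0}^{d-1}\frac{n_i}{8N\rho_i}.
\end{equation}
This holds even if all devices learn, immediately and for free, who
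received each packet.
\end{theo}
\begin{proof}
Consider a protocol with $J$ slots. Take independent uniform inputs, each
of entropy $h=M\log_2|\F|\ge8$. Fix the common randomness so that the
success probability is at least $3/4$. Number the packets
$a=1,\dots,NPJ$ in order of transmission. Let $X_a$ be the content of
packet $a$ and $E_a$ its set of receivers. Put $Y_{i,a}=X_a$ if $E_a$
contains a device outside the sender's block of $\cP_i$, and let $Y_{i,a}$
be blank otherwise. Write $E$ and $Y_i$ for the whole sequences. For a
block $\cC$, let $\boldsymbol\sigma_{\cC}$ be the sum of its inputs, and
put $\Sigma_i=(\boldsymbol\sigma_{\cC})_{\cC\in\cP_i}$.

We first show that $Y_i$ reveals most of $\Sigma_i$ when $i<d$. Given $E$,
the event $Y_i=y$ occurs exactly when each block, run with the incoming
packets specified by $y$, produces the outgoing packets specified by $y$.
Each of these conditions involves the inputs of one block. Hence the inputs
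of different blocks are independent given $(Y_i,E)$.

Take a block $\cC$ and a device outside it. Its output, minus the inputs
outside $\cC$, equals $\boldsymbol\sigma_{\cC}$ with probability at least
$3/4$. This guess is a function of $(Y_i,E)$ and the inputs outside $\cC$.
Fano's inequality and the conditional independence give
$H(\boldsymbol\sigma_{\cC}\mid Y_i,E)\le1+h/4$. Since
$H(\Sigma_i\mid\Sigma_{i+1})=(n_i-n_{i+1})h\ge n_ih/2$, we obtain
\begin{equation}\label{eq:need}
I(\Sigma_i;Y_i,E\mid\Sigma_{i+1})\ge n_i(h/4-1)\ge n_ih/8 .
\end{equation}

Next we bound what each packet contributes. Define
\[
\eta_{i,a}=H(X_a\mid\Sigma_i,Y_{i,<a},E_{<a}).
\]
The conditioning variables at level $i$ determine those at level $i+1$, so
$\eta_{i,a}\le\eta_{i+1,a}$. The set $E_a$ is independent of the inputs and
$E_{<a}$, which together determine $X_1,\dots,X_a$. The chain rule
therefore gives
\begin{align}
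&I(\Sigma_i;Y_i,E\mid\Sigma_{i+1})\notag\\
&\quad\le\rho_i\sum\nolimits_a
I(\Sigma_i;X_a\mid\Sigma_{i+1},Y_{i,<a},E_{<a})\notag\\
&\quad\le\rho_i\sum\nolimits_a(\eta_{i+1,a}-\eta_{i,a}).\label{eq:tele}
\end{align}
Combine \eqref{eq:need} and \eqref{eq:tele}, divide by $\rho_i$, and sum
over $i$. The right side telescopes to at most $\sum_aH(X_a)\le NJh$, which
proves \eqref{eq:nested}.
\end{proof}

\begin{theo}\label{th:cube}
Let $N=2^d$, let $m\ge2d$ be an integer, and let $P\ge10Nm\ln(24N^2m)$.
There is a reciprocal network with $\tau\le6m$ on which, for every $L$ and
$\F$,
\[
J^*\ge\frac{m\log_2N}{16}\ge\frac{\tau\log_2N}{96},
\]
even with free, instantaneous feedback.
\end{theo}
\begin{proof}
Identify the devices with $\{0,1\}^d$. Join two devices that differ only in
coordinate $i\in\{0,\dots,d-1\}$ by a link with success probability
$q_i=2^{-i}/m$.

To travel from $s$ to $v$, choose a uniform device $z$. Change the
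coordinates to those of $z$ in increasing order, and then to those of $v$
in decreasing order. In either half, using a given directed link in
coordinate $i$ determines $z_0,\dots,z_i$. The link is thus used with
probability at most $2\cdot2^{-i-1}=mq_i$. Erasing loops gives
$\Gamma\le m$, and Lemma~\ref{le:gamma} gives $\tau\le6m$.

Let $\cP_i$ group the devices that agree in all coordinates $\ge i$. Then
$n_i=N2^{-i}$, and we may take $\rho_i=2^{1-i}/m$. Each of the $d$ terms of
\eqref{eq:nested} equals $m/16$.
\end{proof}

In this network, one coded stream serves all scales when a single model is
delivered. Aggregation requires different partial sums to cross different
scales, and a sender must fill each packet before learning which scale it
will cross.

\section{Order-Optimal Aggregation Schedules}\label{s:up}
Both protocols maintain \emph{shares} $\mathbf y_n\in\F^M$ with
$\sum_n\mathbf y_n=\boldsymbol\sigma$, starting from
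$\mathbf y_n=\mathbf x_n$. Device~1 is called the \emph{root}. The aim is
to move the whole sum to the root, which then broadcasts it. An erasure can
delay this process but cannot change the sum, so errors do not accumulate.

\subsection{Coding and Control Information}
In RLNC, each device starts a window with at most $P$ source segments.
Every packet it sends is a linear combination of these segments and of the
packets it received earlier in the window. The coefficients are fresh and
uniform in $\F$, and are drawn from the common randomness. Anyone who knows
the pattern can therefore compute the \emph{coefficient vector} that
expresses each packet in the source segments. The following lemma is the
argument of~\cite{ho}.

\begin{lemma}\label{le:rlnc}
Fix a pattern on $t$ slots with $k$ disjoint nonempty routes. Assign to
each route a different source segment of its first device. The $k\times k$
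matrix of the coefficients of these segments in the last packets of the
routes is singular with probability at most $kt/|\F|$.
\end{lemma}
\begin{proof}
The determinant is a polynomial of degree at most $kt$ in the coding
coefficients. It equals $1$ when each segment is simply forwarded along its
route. Apply the Schwartz--Zippel lemma.
\end{proof}

An \emph{aided} protocol runs in \emph{steps}, each of which is a window.
After each step, its pattern is revealed to all devices. This aid can be
removed at a constant-factor cost.

\begin{lemma}\label{le:aid}
Let Assumption~\ref{as} hold and let $t\ge\tau$. An aided protocol with $K$
steps of $\kappa t$ slots can be run without aid in $16K(\kappa+1)t$ slots,
provided that this is at most $J$. The failure probability grows by at most
$e^{-K}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:aid}.
\end{proof}

We also use the following Chernoff bound. If each of $16K$ trials succeeds
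with probability at least $1/4$ given the past, then
\begin{equation}\label{eq:chern}
\Pr(\text{at most $K$ trials succeed})\le e^{-K}.
\end{equation}

In a \emph{broadcast step}, the root sends its share by RLNC for $t\ge\tau$
slots. If the window is good, Lemma~\ref{le:rlnc} and Assumption~\ref{as}
show that all devices decode with probability at least $1/2$. The step thus
succeeds with probability at least $1/4$.

\subsection{Arbitrary Networks}
In a \emph{mixing step}, each device $n\ge2$ supplies $P$ segments, written
as the rows of a matrix $\mathbf Z_n$. The network runs one joint RLNC for
$t\ge\tau$ slots, and the root forms $P$ random combinations of what it
received. It obtains
\begin{equation}\label{eq:mac}
\sum\nolimits_{n\ge2}\mathbf G_n\mathbf Z_n,\qquad
\mathbf G_n\in\F^{P\times P}.
\end{equation}
The step \emph{succeeds} if all $\mathbf G_n$ are invertible. In a good
window, the root's packets have rank $P$ on the segments of device $n$,
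except with probability $Pt/|\F|$. When they do, $\mathbf G_n$ is uniform
and is singular with probability at most $P/|\F|$. By a union bound and
Assumption~\ref{as}, the step succeeds with probability at least $1/4$.

If the pattern were known in advance, device $n$ could multiply its
segments by $\mathbf G_n^{-1}$ before sending them, and \eqref{eq:mac}
would be the desired sum. With Proposition~\ref{pr:cut}, this shows that
the optimum with such foresight is $\Theta(\tau)$.

Without foresight, the root must apply one map to a mixture of $N-1$
different distortions. The next lemma supplies such a map. Let
$\mathbb K=\F^P\oplus\F^P$, and let $\mathbb X=\mathbb K^{\otimes N}$ have
one factor per device. For invertible $\mathbf G_n$, define maps on
$\mathbb K$ by
\[
\mathbf A_n(a,b)=(0,\mathbf G_na),\quad
\mathbf B_n(a,b)=(\mathbf G_n^{-1}b,\mathbf G_na).
\]
Let $\boldsymbol\Pi_n$ exchange factors $1$ and $n$ of $\mathbb X$, and put
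\begin{align*}
\mathbf B&=\mathbf I\otimes\mathbf B_2\otimes\dots\otimes\mathbf B_N,\\
\mathbf U_n&=\mathbf B\,(\mathbf A_n\otimes\mathbf I\otimes\dots\otimes
\mathbf I)\,\boldsymbol\Pi_n .
\end{align*}
The encoder $\boldsymbol\Pi_n$ does not depend on the channel, and the
decoder $\mathbf B$ does not depend on $n$.

\begin{lemma}\label{le:swap}
For every $n\ge2$,
$\operatorname{rank}(\mathbf I-\mathbf U_n)\le\frac78\dim\mathbb X$.
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_P$ be the unit vectors, $\alpha_i=(e_i,0)$, and
$\beta_{m,i}=(0,\mathbf G_me_i)$. For each $m\ge2$, the $2P$ vectors
$\alpha_i,\beta_{m,i}$ form a basis of $\mathbb K$. The map $\mathbf B_m$
exchanges $\alpha_i$ with $\beta_{m,i}$, and
$\mathbf A_m\alpha_i=\beta_{m,i}$.

Consider the product vectors with some $\beta_{n,i}$ in factor $1$, some
$\alpha_j$ in factor $n$, and a vector of the $m$-th basis in each other
factor $m$. They are linearly independent, and there are
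$P^2(2P)^{N-2}=\frac14\dim\mathbb X$ of them. The map $\mathbf U_n$ puts
$\beta_{n,j}$ in factor $1$, puts $\alpha_i$ in factor $n$, and applies
$\mathbf B_m$ to each other factor. It therefore permutes these vectors in
orbits of size at most two. The sums over the orbits are independent fixed
vectors of $\mathbf U_n$, and there are at least $\frac18\dim\mathbb X$ of
them.
\end{proof}

\begin{theo}\label{th:general}
Let $0<\delta\le1/4$, $R=\lceil8\ln N\rceil$, and $L_0=N(2P)^{NR}$. Suppose
that Assumption~\ref{as} holds and $L\ge L_0$. There is a protocol with $J$
slots, not depending on $\mathbf T$, that achieves exact aggregation with
probability at least $1-\delta$ on every network with
\begin{equation}\label{eq:J}
J\ge C\,\tau\ln(N/\delta).
\end{equation}
\end{theo}
\begin{proof}
Put $t=\lfloor J/(C\ln(N/\delta))\rfloor$, so $t\ge\tau$. We first give an
aided protocol for $L$ divisible by $L_0$. Write
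$\F^M=\mathbb X^{\otimes R}\otimes\F^{\ell}$ for the appropriate integer
$\ell$. For $r=1,\dots,R$, repeat the following until it succeeds. All maps
act on the $r$-th copy of $\mathbb X$.
\begin{enumerate}
\item Device $n\ge2$ cuts $\boldsymbol\Pi_n\mathbf y_n$ along factor $1$
into $2P$ slices of $L/2$ symbols. It supplies the first $P$ slices to a
mixing step.
\item If the step succeeds, the root places the $P$ rows of \eqref{eq:mac}
in the last $P$ slices of a zero tensor and applies $\mathbf B$. The result
is $\sum_{n\ge2}\mathbf U_n\mathbf y_n$, which it adds to $\mathbf y_1$.
\item In that case, device $n\ge2$ computes $\mathbf U_n$ from the revealed
pattern and replaces $\mathbf y_n$ by
$(\mathbf I-\mathbf U_n)\mathbf y_n$.
\end{enumerate}
The sum of the shares is preserved. If $\mathbf U_n^{(r)}$ is the map from
the $r$-th success, then at the end
\[
\mathbf y_n=\Big(\bigotimes\nolimits_{r=1}^R
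(\mathbf I-\mathbf U_n^{(r)})\otimes\mathbf I\Big)\mathbf x_n,
\qquad n\ge2 .
\]
Ranks multiply under tensor products. By Lemma~\ref{le:swap},
$\mathbf y_n$ lies in a commonly known subspace of dimension at most
$(7/8)^RM\le M/N$. It is thus described by $P$ segments of $L/N$ symbols.

Now divide every packet into $N$ parts and run a separate RLNC for each
device in its own part. With probability at least $1/4$, the root decodes
all remaining shares in one step. Repeat until it does. The root then knows
$\boldsymbol\sigma$, and broadcast steps are repeated until one succeeds.

For general $L\ge L_0$, let $L'$ be the largest multiple of $L_0$ not
exceeding $L$. Since $L'\ge L/2$, two runs with segments of length $L'$
cover the model. At most $2R+4$ successful steps are needed in all, and
each attempt succeeds with probability at least $1/4$ given the past. Put
$K_0=2R+4+\lceil\ln(2/\delta)\rceil$. By \eqref{eq:chern}, $16K_0$ steps
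suffice except with probability $\delta/2$. Lemma~\ref{le:aid} removes the
aid using $512K_0t\le J$ slots and adds at most $\delta/2$ to the failure
probability.
\end{proof}

This proof, including that of Lemma~\ref{le:aid}, uses only two properties
of the pattern. It is independent of the inputs and the common randomness,
and each successive window of $t$ slots is good with probability at least
$1/2$ given the earlier windows. Hence $O(t\ln(N/\delta))$ slots suffice
for any loss process with these properties. This covers mobility, bursts,
and correlation between links, as well as any fixed sequence of directed
topologies and erasures whose windows are good.

\subsection{Reciprocal Networks With Short Packets}
The length $L_0$ is exponential in $N\log N$. On reciprocal networks we
avoid it by reducing the number of shares instead of their dimension.

Let $\cS$ and $\cS'$ be sets of devices containing the root. We say that
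$\cS'$ \emph{drains} $\cS$ in a window if there is a family of disjoint
routes, $P$ from each device of $\cS\setminus\cS'$, that all end in $\cS'$.
The set $\cS'$ need not be contained in $\cS$, and the routes of one device
may end at different devices.

\begin{lemma}\label{le:drain}
Let the network be reciprocal, $t\ge\tau$, and $|\cS|=k+1$. Let $\cS'$ be a
smallest set that drains $\cS$ in a window of $8224\,t$ slots. Then
$\E(|\cS|-|\cS'|)\ge k/32$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:drain}.
\end{proof}

\begin{theo}\label{th:recip}
Let $0<\delta\le1/4$. Under Assumption~\ref{as} alone, there is a protocol
with $J$ slots, not depending on $\mathbf T$, that achieves exact
aggregation with probability at least $1-\delta$ on every reciprocal
network satisfying \eqref{eq:J}.
\end{theo}
\begin{proof}
Choose $t$ as before. The aided protocol maintains a commonly known set
$\cS$ that contains the root and outside which all shares are zero.
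Initially $\cS$ contains every device.

In one step, the members of $\cS$ supply the segments of their shares, and
the network runs one joint RLNC for $8224\,t$ slots. Let
$W_v\subseteq\F^{|\cS|P}$ be spanned by the coefficient vectors of the
packets that $v$ received and of its own source segments. From the revealed
pattern, all devices find the same smallest set $\cS'$ that contains the
root and satisfies
\begin{equation}\label{eq:span}
\sum\nolimits_{v\in\cS'}W_v=\F^{|\cS|P}.
\end{equation}
The set $\cS$ itself qualifies, so $|\cS'|\le|\cS|$.

Let $\mathbf u_i$ be the coefficient vector of the $i$-th segment of
$\boldsymbol\sigma$. By a fixed rule, write
$\mathbf u_i=\sum_{v\in\cS'}\mathbf w_{v,i}$ with
$\mathbf w_{v,i}\in W_v$. Device $v\in\cS'$ can evaluate the combination
with coefficients $\mathbf w_{v,i}$, and takes it as the $i$-th segment of
its new share. All other shares become zero, and $\cS'$ replaces $\cS$. The
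sum is preserved, although no device need have decoded another's share.

Suppose that a set $\cS''$ drains $\cS$. By Lemma~\ref{le:rlnc}, with
probability at least $1-NPJ/|\F|\ge1/2$, the space
$\sum_{v\in\cS''}W_v$ projects onto all the coordinates belonging to
$\cS\setminus\cS''$. It also contains the unit vectors belonging to
$\cS\cap\cS''$, so $\cS''$ satisfies \eqref{eq:span}. By
Lemma~\ref{le:drain}, each step therefore multiplies the expectation of
$|\cS|-1$ by at most $1-1/64$.

After $\lceil64\ln(3N/\delta)\rceil$ steps, the root holds
$\boldsymbol\sigma$ except with probability $\delta/3$. One of a further
$\lceil4\ln(3/\delta)\rceil$ broadcast steps succeeds except with
probability $\delta/3$. Lemma~\ref{le:aid} with $\kappa=8224$ adds at most
$\delta/3$ and uses $O(t\ln(N/\delta))$ slots.
\end{proof}

Combining the results gives the main conclusion.
\begin{corollary}\label{co:main}
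On every network and for every $P$, if $|\F|$ and $L$ are large enough,
then
\[
\tau\le J^*\le C\,\tau\ln N .
\]
On reciprocal networks, values polynomial in $N$, $P$, and $\tau$ are large
enough. The factor $\ln N$ cannot be replaced by $o(\ln N)$, even for
reciprocal networks, arbitrarily long packets, and free feedback.
\end{corollary}

For training over $K$ rounds, replace $\delta$ by $\delta/K$ in
\eqref{eq:J}. With probability at least $1-\delta$, every device then holds
in every round exactly the model of error-free C-FL with the same rounding.
The aggregation bias analyzed in~\cite{li} disappears, apart from that
rounding. Moreover, knowing $\mathbf T$ can save at most a factor
$O(\log N)$ over our protocols, and only a constant factor on the networks
of Theorem~\ref{th:cube}.

\section{Examples}\label{s:ex}
Both examples take $|\F|$ and $L$ as in Corollary~\ref{co:main}.

\subsection{Segmentation on a Line}
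Let the devices form a path whose links succeed with probability $1/N$. For
$P=1$, the time to cross the path is a sum of $N-1$ independent geometric
variables of mean $N$. Chebyshev's inequality and
Proposition~\ref{pr:cut} give $J^*=\Omega(N^2)$. On the other hand,
$\Gamma=N$, so $J^*=O(N\log N)$ once $P\ge20N\ln(24N^3)$. Segmentation thus
gives a polynomial gain even at a fixed packet error rate.

\subsection{Weak Links in the Plane}
Place $N=n^2$ devices on a square grid, with $n$ a power of two. Let
$q_{u,v}=\|u-v\|^{-\gamma}$ for a fixed $\gamma>4$. We claim that
$\Gamma=\Theta(g)$, where $g=n^{(\gamma-4)/(\gamma-2)}$ and the constants
depend on $\gamma$.

A path between opposite corners has Euclidean length at least $n/2$. If it
has at most $\Gamma$ links, those shorter than $r=n/(4\Gamma)$ contribute
at most $n/4$. The expected contribution of the others is at most
\[
\Gamma\sum\nolimits_{\|u-v\|\ge r}\|u-v\|^{1-\gamma}
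=O(\Gamma n^2r^{3-\gamma}).
\]
This must be at least $n/4$, so $\Gamma=\Omega(g)$.

For the upper bound, let $b=1,2,4,\dots,n/2$, and let $r_b$ be the largest
power of two not exceeding $\min\{b,(gb)^{1/(\gamma-3)}\}$. Suppose that a
walker is uniform in the dyadic square of side $b$ containing the source.
It picks a random quarter of the parent square and moves to the
corresponding $r_b\times r_b$ cell of that quarter. It does so in at most
$2b/r_b$ jumps, each to a uniform point of an adjacent cell. It is then
uniform in the parent square.

This stage uses only links of length at most $3r_b$, each with probability
$O(1/(br_b^3))$. These bounds decrease geometrically with $b$, and
$1/(br_b^3)\le g\,r_b^{-\gamma}$. Over all stages, a link $(u,v)$ is
therefore used with probability $O(g\,q_{u,v})$. The number of jumps is
$O(\log n+n(gn)^{-1/(\gamma-3)})=O(g)$. Couple this walk with one from the
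destination so that they end at the same point, join them, and erase loops.
This proves the claim.

Hence, for fine segmentation, $J^*$ is $N^{(\gamma-4)/(2\gamma-4)}$ up to a
factor $O(\log N)$. This is polynomially smaller than the $\sqrt N$ slots
needed to cross the grid over its reliable nearest-neighbor links. Long,
weak links can degrade the gossip rule of~\cite{li}, but they speed up
optimal aggregation.

\section{Conclusion}\label{s:con}
This paper has shown that exact aggregation over packet erasure networks
costs at most $O(\log N)$ times the delivery of one large model, and that
this factor is necessary on some networks. The results are
information-theoretic: the constants are large and local computation has
not been optimized. Two questions remain open. One is whether packets of
polynomial length suffice without reciprocity. The other is to locate $J^*$
within a constant factor on each individual network, for which
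Theorem~\ref{th:nested} is a possible starting point.

\appendices
\section{Proof of Lemma~\ref{le:gamma}}\label{ap:gamma}
Condition on a good window of $\tau$ slots. For a given pair, choose one of
its $P$ disjoint routes uniformly and erase its loops. Link $(u,v)$ has
$\tau Pq_{u,v}$ receptions on average, and at most twice as many under the
conditioning. It is thus used with probability at most $2\tau q_{u,v}$, and
$\Gamma\le2\tau$.

For the other bound, consider $6\Gamma$ slots. Fix a sender $u$, a slot,
and a nonempty set $D$ of its out-neighbors. Put
$q(D)=\sum_{v\in D}q_{u,v}$, and let $Z(D)$ count the packets of $u$ in
this slot received by some member of $D$. If $q(D)\le2$, then $Z(D)$ is
binomial with mean at least $P(1-e^{-q(D)})\ge2Pq(D)/5$. Hence
\[
\Pr\big(Z(D)<Pq(D)/5\big)\le e^{-Pq(D)/20}\le(24N^2\Gamma)^{-|D|}.
\]
The sum over $D$ is at most $1/(12N\Gamma)$. A set with $q(D)>2$ contains a
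subset whose value of $q$ lies in $[1,2]$. So, with probability at least
$1/2$, every sender, slot, and set satisfy
\begin{equation}\label{eq:hall}
Z(D)\ge\tfrac P5\min\{1,q(D)\}.
\end{equation}

Assume \eqref{eq:hall} and fix a pair of devices. In each of the first
$5\Gamma$ slots, inject $P/(5\Gamma)$ units of flow. Distribute them
according to the random path of this pair, and advance them one link per
slot. In any slot, link $(u,v)$ carries at most $Pq_{u,v}/5$, and $u$ sends
at most $P/5$ in total. By \eqref{eq:hall} and the fractional form of
Hall's theorem, this flow can be assigned to received packets with at most
one unit per packet. Integrality of maximum flows gives $P$ disjoint
routes. The window is therefore good.

\section{Proof of Lemma~\ref{le:aid}}\label{ap:aid}
Use $16K$ \emph{epochs}. Each consists of a control window of $t$ slots
followed by a data window of $\kappa t$ slots, and uses fresh randomness.
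Devices store everything they receive.

In a control window, each device sends a \emph{report} to all the others. A
device is \emph{ready} in an epoch if it decodes all the reports of that
epoch. The epoch is \emph{valid} if all devices are ready. A report states,
for every earlier epoch, whether the device was ready and which packets it
received in the data window. It has at most $NPJ$ bits, so it fits in $P$
segments of $NJ$ symbols.

Each report is sent by its own RLNC, with a header of $P$ symbols carrying
the coefficient vector. By Assumption~\ref{as}, the $N$ instances fit side
by side in one packet. If the control window is good,
Lemma~\ref{le:rlnc} shows that some report fails to reach some device with
probability at most $N^2Pt/|\F|\le1/2$. Each epoch is therefore valid with
probability at least $1/4$, given the past.

The $i$-th valid epoch carries out step $i$ of the aided protocol. A ready
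device knows which earlier epochs were valid, and it knows their patterns.
It reconstructs its state from its stored packets, ignoring the invalid
epochs, and attempts the next step. A device that is not ready sends zeros.
In a valid epoch, all devices thus execute the correct step.

Validity is determined before the data window begins, so the valid data
windows are distributed as the steps of the aided protocol. In the
$(K+1)$-th valid epoch, every device knows all $K$ patterns and produces
its output. By \eqref{eq:chern}, this epoch exists except with probability
$e^{-K}$.

\section{Proof of Lemma~\ref{le:drain}}\label{ap:drain}
Put $\theta=512$. Split the $k$ non-root members of $\cS$ into sets $\cA$
and $\cB$, to be chosen below. In this appendix, hops and routes may be
specified without reference to a pattern. They are \emph{realized} if the
receptions occur. A route may be empty, in which case it ends where it
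starts.

A \emph{plan} on $t$ slots consists of a set $\cH$ of devices, called hubs,
and two families of routes $\cR_A$ and $\cR_B$ such that:
\begin{enumerate}
\item[(a)] $|\cH|\le k/\theta$.
\item[(b)] The routes of $\cR_A$ are disjoint and start in $\cA$, at most
$P$ of them at each device.
\item[(c)] The routes of $\cR_B$ start in $\cB$, and at most $\theta P$ of
their hops enter any one device in any one slot. No hop occurs twice in the
two families together.
\item[(d)] Every device outside $\cH\cup\{1\}$ is the endpoint of at least
as many routes of $\cR_B$ as of $\cR_A$.
\end{enumerate}
The \emph{value} of the plan is $|\cR_A|$.

\subsubsection*{Step 1) Pairing colliding routes}
Let $e$ be the pattern of $t$ slots, and suppose that this window is good.
For each non-root member of $\cS$, fix $P$ disjoint routes to the root and
place a particle at the start of each. Process the slots in order.

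For each packet of the current slot, consider the active particles whose
next hop uses it. They are all at its sender, and they have different
origins. Pair them off, leaving at most one, and stop the paired particles.
The remaining particle, if any, makes its hop. If more than $\theta P$
particles enter a device in this slot, declare it a hub and \emph{absorb}
them there. A particle that completes its route is absorbed at the root.

The resulting trajectories are disjoint. There are $kP$ particles, so there
are at most $k/\theta$ hubs. A paired particle was never among more than
$\theta P$ particles entering a device in one slot. If $a$ particles are
absorbed and $b$ pairs are formed, then $a+2b=kP$.

Assign each non-root member of $\cS$ to $\cA$ or $\cB$ by a fair coin. Call
a pair \emph{split} if it has one origin in each set. Let $\cR_A$ consist
of the trajectories from $\cA$ that are absorbed or belong to split pairs.
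Let $\cR_B$ consist of the trajectories from $\cB$ in split pairs. This is
a realized plan of expected value $(a+b)/2\ge kP/4$. The window is good
with probability at least $1/2$. We can therefore fix $\cA$ and $\cB$,
independently of $e$, so that the largest value of a plan realized in $e$
has expectation at least $kP/8$.

\subsubsection*{Step 2) Separating the two families}
Let $e'$ be an independent copy of $e$, and fix a number $x$. For a set
$\mathcal Z$ of hops, consider the event that some plan of value at least
$x$ is realized, when the hops of $\cR_B$ in $\mathcal Z$ are checked
against $e'$ and all other hops against $e$. We claim that its probability
does not decrease when a hop $z$ is added to $\mathcal Z$.

Condition on all indicators except $e_z$ and $e'_z$. The claim is clear if
a suitable plan avoids $z$, or if no plan can be completed by $z$.
Otherwise, before the change, the event occurs exactly when $e_z=1$. Fix a
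plan that $z$ completes. By (c), it uses $z$ in only one family. After the
change it needs only $e_z=1$, or only $e'_z=1$, and either has the same
probability as before. This proves the claim.

Add all hops to $\mathcal Z$ and sum over $x=1,2,\dots$. The largest value
of a plan with $\cR_A$ realized in $e$ and $\cR_B$ realized in $e'$ has
expectation at least $kP/8$.

\subsubsection*{Step 3) Reversing the second family}
Follow the first $t$ slots by $t$ blocks of $\theta+1$ slots of the actual
network. Call block $t+1-j$ the \emph{mirror} of slot $j$. A
\emph{reversal} of a hop $(u,v,j,i)$ is a packet sent by $v$ in the mirror
of $j$ and received by $u$. For a triple $z=(u,v,j)$, let $n_z$ count the
packets that $v$ receives from $u$ in slot $j$ of $e'$. It is binomial with
parameters $P$ and $q_{u,v}$.

We convert the triples one at a time. Call a plan \emph{feasible} if:
\begin{itemize}
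\item $\cR_A$ is realized in $e$;
\item $\cR_B$ has at most $n_z$ hops on each unconverted triple $z$;
\item the hops of $\cR_B$ on converted triples have pairwise different
reversals.
\end{itemize}
Before any conversion, every plan from Step~2 is feasible. We claim that
converting $z=(u,v,j)$ does not decrease the probability that some feasible
plan has value at least $x$.

Condition on $e$, on the other counts, and on all receptions in the blocks
except those from $v$ at $u$ in the mirror of $j$. Before the conversion,
the event depends only on $n_z$ and is increasing in it. If it is
impossible, there is nothing to prove. Otherwise it has the form
$n_z\ge n$. Fix a plan and reversals that witness it for $n_z=n$.

By (c), these reversals occupy at most $\theta P$ of the $(\theta+1)P$
packets of $v$ in the mirror of $j$. Choose $P$ unoccupied packets. The
number of them received by $u$ is binomial with parameters $P$ and
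$q_{v,u}$. By reciprocity, it has the law of $n_z$. Whenever it is at least
$n$, the hops on $z$ obtain reversals different from each other and from
all the earlier ones. This proves the claim.

When all triples are converted, each route of $\cR_B$ yields an actual
route through the blocks, from its endpoint back to its origin. These
routes are disjoint. By (d), each route of $\cR_A$ that ends outside
$\cH\cup\{1\}$ can be continued by its own reversed route. Thus a window of
$(\theta+2)t$ slots contains a set $\cH$ with $|\cH|\le k/\theta$, together
with disjoint routes from $\cA$ to $\cB\cup\cH\cup\{1\}$. At most $P$ of
them start at each device, and their expected number is at least $kP/8$.

\subsubsection*{Step 4) Draining whole shares}
Use $16$ such windows, or $8224\,t$ slots in total. Let $\cH^*$ be the
union of their hub sets, so $|\cH^*|\le k/32$. Routes in different windows
are disjoint, and their expected total number is at least $2kP$. Let $\cA'$
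be the set of devices at which at least $P$ of them start. The total number
is at most $16P|\cA'|+kP$, so $\E|\cA'|\ge k/16$.

The set $(\cS\setminus\cA')\cup\cH^*$ contains $\cB\cup\cH^*\cup\{1\}$, and
therefore drains $\cS$. Its expected size is at most $|\cS|-k/16+k/32$,
which proves the lemma.

\begin{thebibliography}{99}
\bibitem{li} W. Li, T. Lv, W. Ni, J. Zhao, E. Hossain, and H. V. Poor,
``Decentralized federated learning over imperfect communication channels,''
arXiv:2405.12894, 2024.
\bibitem{ye} H. Ye, L. Liang, and G. Y. Li, ``Decentralized federated
learning with unreliable communications,'' \emph{IEEE J. Sel. Topics Signal
Process.}, vol.~16, 2022.
\bibitem{ra} W. Li, T. Lv, W. Ni, J. Zhao, E. Hossain, and H. V. Poor,
``Route-and-aggregate decentralized federated learning under communication
errors,'' arXiv:2503.22186, 2025.
\bibitem{hvd} C. N. Hadjicostis, N. H. Vaidya, and A. D.
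Dom\'inguez-Garc\'ia, ``Robust distributed average consensus via exchange
of running sums,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.
\bibitem{pulm} L. Liang, Y. Song, and K. Yuan, ``Decentralized optimization
over time-varying row-stochastic digraphs,'' arXiv:2512.24483.
\bibitem{ms} D. Mosk-Aoyama and D. Shah, ``Fast distributed algorithms for
computing separable functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~54,
2008.
\bibitem{app} R. Appuswamy, M. Franceschetti, N. Karamchandani, and
K. Zeger, ``Network coding for computing: Cut-set bounds,'' \emph{IEEE
Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{rd} B. K. Rai and B. K. Dey, ``On network coding for
sum-networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{zs} Y. Zhou and H. Sun, ``On the computation rate of all-reduce,''
arXiv:2602.22482, 2026.
\bibitem{ty} A. Tyurin, ``Optimality in decentralized optimization under
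bandwidth constraints,'' arXiv:2603.20735, 2026.
\bibitem{zhan} J. Zhan, S. Y. Park, M. Gastpar, and A. Sahai, ``Linear
function computation in networks: Duality and constant gap results,''
\emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.
\bibitem{dana} A. F. Dana, R. Gowaikar, R. Palanki, B. Hassibi, and
M. Effros, ``Capacity of wireless erasure networks,'' \emph{IEEE Trans.
Inf. Theory}, vol.~52, 2006.
\bibitem{lun} D. S. Lun, M. M\'edard, R. Koetter, and M. Effros, ``On
coding for reliable communication over packet networks,'' \emph{Phys.
Commun.}, vol.~1, 2008.
\bibitem{wang} C.-C. Wang, ``On the capacity of 1-to-$K$ broadcast packet
erasure channels with channel output feedback,'' \emph{IEEE Trans. Inf.
Theory}, vol.~58, 2012.
\bibitem{ggt} M. Gatzianas, L. Georgiadis, and L. Tassiulas, ``Multiuser
broadcast erasure channel with feedback: Capacity and algorithms,''
\emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
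\bibitem{ho} T. Ho \emph{et al.}, ``A random linear network coding approach
to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{mat} M. A. Maddah-Ali and D. Tse, ``Completely stale transmitter
channel state information is still very useful,'' \emph{IEEE Trans. Inf.
Theory}, vol.~58, 2012.
\bibitem{twb} I. Tamo, Z. Wang, and J. Bruck, ``Zigzag codes: MDS array
codes with optimal rebuilding,'' \emph{IEEE Trans. Inf. Theory}, vol.~59,
2013.
\bibitem{egp} G. Emdin, R. Guerraoui, and A. Paramonov, ``Universally
optimal CONGEST broadcast,'' arXiv:2612.30928, 2026.
\bibitem{bk} J. van den Berg and H. Kesten, ``Inequalities with
applications to percolation and reliability,'' \emph{J. Appl. Probab.},
vol.~22, 1985.
\bibitem{mcd} C. McDiarmid, ``General percolation and random graphs,''
\emph{Adv. Appl. Probab.}, vol.~13, 1981.
\end{thebibliography}
\end{document}
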